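# Optimal bandwidth selection for kernel log-density estimation in the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection of the local bandwidth minimizing the exact mean squared error of a kernel log-density estimator is studied at points that may move into the tails as the sample size $n$ grows. The density is assumed to have known local Hölder smoothness $s>2$, a non-degenerate Laplacian, and a local sample size $N$ with $N/\log n\to\infty$. For compactly supported kernels of Epanechnikov type, the classical bandwidth formula is shown to fail once the expected number of observations in its window falls a fixed proportion below $2\log n$. A selector is constructed whose relative error is of order $N^{-(s-2)/(2s+d)}$ above this threshold and $\min\{N^{-s/(2s+d)},(\log n)^{-1/2}\}$ below it. Away from the threshold both rates are locally minimax, and in the far tail so is the constant. For the Gaussian kernel, under a growth condition on the density, only the first regime occurs. The resulting log-density estimator asymptotically attains the risk of the best deterministic local bandwidth.

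*Keywords:* Kernel smoothing; Mean squared error; Minimax rate; Nearest neighbours; Smooth cross-validation

## 1. Introduction

When a likelihood is approximated by smoothing simulated data, the quantity required is the logarithm of a density at a given point (Diggle and Gratton, 1984). That point often lies where few simulations fall. A slightly undersized bandwidth can then produce an enormous error.

Hazelton and Cox (2016) studied this problem for the estimator $\log(\hat f_h(x)+e^{-n})$. They showed numerically that its asymptotic and exact mean squared errors can differ greatly in the tails, and proposed an approximate smooth cross-validation (ASCV) selector. Their main result, Theorem 2, gives the relative mean squared error of this selector. With four bounded derivatives in dimension $d$, the best pilot yields a relative error of order $n^{-2/(d+8)}$. However, that theorem holds the evaluation point fixed, and its target is the minimizer $h_{as}$ of the asymptotic error. It therefore does not cover the situation that motivated the method.

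For the raw density at a fixed point, local selectors were analysed by Hall (1993) and Hazelton (1996a). Hazelton (1996b) obtained lower bounds and noted that higher-order pilots attain them. Gaining speed from extra smoothness at a fixed point is thus a known device. Hall (1987) showed that the tails of the kernel and of the density interact strongly under Kullback–Leibler loss, and Patschkowski and Rohde (2016) studied adaptive estimation of a density where it is small. We know of no earlier rates for selecting the exact optimal bandwidth of a log-density estimator in the tails.

In Section 2 we locate this bandwidth and find a sharp threshold at which it separates from $h_{as}$. Section 3 contains the main result, a single selector whose relative error is controlled uniformly on both sides of the threshold, together with matching lower bounds. Measured by the local sample size, the bandwidth turns out to be easier to estimate beyond the threshold. Section 4 gives the risk of the resulting log-density estimator.

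## 2. Kernel log-density estimation in the tails

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and put $\psi=\log f(x)$. Define
$$\hat f_h=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),\qquad \hat\psi_h=\log(\hat f_h+e^{-n}),\qquad \mathsf{MSE}(h)=\mathsf E(\hat\psi_h-\psi)^2 .$$
With $\mu=\int u_1^2K(u)\,du$ and $R=\int K^2$, the classical approximation and its minimizer are
$$\mathsf{AMSE}(h)=\frac{\mu^2h^4(\nabla^2f(x))^2}{4f(x)^2}+\frac R{nf(x)h^d},\qquad h_{as}=\Big(\frac{dRf(x)}{n\mu^2(\nabla^2f(x))^2}\Big)^{1/(d+4)}.\tag1$$

To reach the tails, we allow $f$, $x$ and a length scale $\ell$ to depend on $n$. Write
$$g(u)=\frac{f(x+\ell u)}{f(x)},\qquad \theta=\nabla^2g(0),\qquad N=nf(x)\ell^d .$$
We call $N$ the local sample size. Fix $s>2$ and $B\ge1$, and let $k$ be the largest integer less than $s$. Our assumptions are as follows.

**(A1)** $K$ is the standard Gaussian density or a *compact kernel*. By the latter we mean a Lipschitz, radially symmetric density that vanishes outside the unit ball and is at least $c(1-\|u\|)^q$ inside it, for some $c,q>0$.

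**(A2)** $f(x)>0$, $n^{-1}\le\ell\le n$ and $|\theta|\ge1/B$. On the unit ball, the derivatives of $g$ of order at most $k$ are bounded by $B$, and those of order $k$ are $(s-k)$-Hölder with constant $B$. If $K$ is Gaussian, then also $|g(u)|\le Be^{B\|u\|}$ for all $u$.

**(A3)** $N/\log n\to\infty$.

A fixed bounded density with four bounded derivatives near a fixed $x$, and $f(x)\nabla^2f(x)\ne0$, is covered with $s=4$ and $N\asymp n$. For large $\|x\|$ subject to (A3), so are the standard normal density with $\ell=1/\|x\|$ and the standard exponential with $\ell=1$. For compact kernels, so is the $t_4$ density with $\ell=\|x\|/2$.

Limits are taken along arbitrary sequences satisfying the assumptions. The results are therefore uniform over $N\ge\omega_n\log n$, for any given $\omega_n\to\infty$. Throughout, $\epsilon\in(0,1)$ is fixed.

Our target $h_0$ is any minimizer of the exact $\mathsf{MSE}$ over $(0,t_0\ell]$, where $t_0$ is a small constant depending only on $K,d,s,B$. The restriction excludes large bandwidths at which the bias happens to cancel (Sain and Scott, 2002).

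Let $v$ be the volume of the unit ball and set
$$\kappa=\frac{vnf(x)h_{as}^d}{2\log n},\qquad h_*=h_{as}\max(1,\kappa^{-1/d}),$$
with the convention that $\kappa=\infty$ for the Gaussian kernel. For compact kernels $\kappa\asymp N^{4/(d+4)}/\log n$, and its numerator is asymptotically the expected number of observations within $h_{as}$ of $x$.

We next give a closed-form substitute for $\mathsf{MSE}$. Interpret $K^0$ as the indicator of the unit ball, and put
$$a_j=\int K(u)^j\,\frac{f(x+hu)}{f(x)}\,du,\qquad M=nf(x)h^d,\qquad m=Ma_0,\qquad b=\log a_1 .$$
Thus $m=m(h)$ is the expected number of observations within $h$ of $x$.

Let $Z=\hat f_h/\mathsf E\hat f_h-1$ and $z_j=\mathsf EZ^j$. For $j\ge2$, the $j$th cumulant of $Z$ is $n(Ma_1)^{-j}$ times that of $K((X_1-x)/h)$, whose $i$th moment is $Ma_i/n$. Hence
$$z_j=M^{-\lceil j/2\rceil}\times\text{a fixed polynomial in }a_1^{-1},a_1,\dots,a_j,\ M/n,\ 1/M.\tag2$$
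For example, $z_2=a_2/(Ma_1^2)-1/n$. With $J=2+\lceil d/4\rceil$ and $H_j=\sum_{i\le j}1/i$, define
$$Q=S+V,\qquad S=b^2+\sum_{j=2}^{2J-1}\frac{2(-1)^j}j(H_{j-1}-b)z_j,\tag3$$
where $V=n^2e^{-m}$ for a compact kernel and $V=0$ for the Gaussian kernel. The term $V$ is the cost of an empty window. It has no counterpart in $\mathsf{AMSE}$ or in the ASCV criterion.

**Theorem 1.** *Assume (A1)–(A3). For large $n$, $Q$ has a unique minimizer $h_Q$ on $[h_*/2,2h_*]$, and*
$$h_0/h_Q=1+O(N^{-1/2}),\qquad h_0/h_*\to1,\qquad \mathsf{MSE}(h_0)\sim\mathsf{AMSE}(h_*)\to0 .$$
*If $\kappa\le1-\epsilon$, then $\mathsf{MSE}(h_{as})\ge n^{2(1-\kappa)-o(1)}$.*

Appendix A contains the proof. It also shows that (A3) cannot be relaxed for compact kernels: if $1\le N=O(\log n)$, then $\mathsf{MSE}$ is bounded away from zero on $(0,t_0\ell]$.

When $\kappa\le1-\epsilon$, every selector that is relatively consistent for $h_{as}$ is inconsistent for $h_0$. Small values of $\kappa$ arise in ordinary problems. For the bivariate standard normal density at $(2,2)$, with the Epanechnikov kernel, $\kappa\approx0.14$ at $n=100$, and $\kappa$ is still below one at $n=4000$.

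## 3. Bandwidth selection for the exact error

### 3.1. Method and theory

As in smooth cross-validation (Hall et al., 1992), we evaluate an error criterion at a pilot estimate. Where data are very sparse we use a nearest neighbour distance instead (Loftsgaarden and Quesenberry, 1965). The unknown scale $\ell$ is found by comparing successive radii, in the spirit of Lepski (1990).

Let $n_r$ count the observations within distance $r$ of $x$, and let $\rho_j$ be the distance to the $j$th nearest. Put $\nu=\lceil2\log n\rceil$ and fix a tolerance $\eta>0$. A *dyadic* number is an integer power of two.

1. **Scale.** Let $\hat\ell$ be the smallest dyadic $r\le n$ for which
$$n_r\ge\eta^{-3}\log n\quad\text{and}\quad|n_{2r}/(2^dn_r)-1|>\eta,$$
with $\hat\ell=n$ if there is none. Put $\hat N=\max(n_{\hat\ell},2)$. Let $\lambda$ be the largest dyadic number not exceeding $\hat\ell\hat N^{-1/(2s+d)}$.

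2. **Pilot.** Let $\{\pi_\alpha\}$ be an orthonormal basis of the polynomials of degree at most $k$ on the unit ball. Define the polynomial
$$\tilde f(x+\lambda u)=\sum_\alpha\hat c_\alpha\pi_\alpha(u),\qquad \hat c_\alpha=\frac1{n\lambda^d}\sum_{\|X_i-x\|\le\lambda}\pi_\alpha\Big(\frac{X_i-x}\lambda\Big).$$
Substitute $\tilde f$ for $f$ in (1)–(3) to obtain $\tilde h_{as}$ and $\tilde Q$.

3. **Selection.** If $K$ is compact and $n_\lambda<\nu$, put $\tilde h=\rho_\nu$. Otherwise let $\tilde h$ be the smallest minimizer of $\tilde Q$ over $\{0<h\le2\lambda:n\tilde f(x)h^d\ge\log\hat N\}$.

4. **Truncation.** Replace $\tilde h$ or $\tilde h_{as}$ by $\hat\ell$ if it is undefined, and set
$$\hat h=\min\{\hat\ell,\max(\tilde h,2\rho_1)\},\qquad \hat h_{as}=\min\{\hat\ell,\max(\tilde h_{as},2\rho_1)\}.$$

The procedure uses $s$ and $\eta$, but not $\ell$, $N$ or $\kappa$. Its accuracy is expressed through
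$$r_0=N^{-s/(2s+d)},\qquad r_2=N^{-(s-2)/(2s+d)},$$
the usual rates for estimating a function and its second derivatives from $N$ observations (Stone, 1980).

**Theorem 2.** *Assume (A1)–(A3). There is $\eta_0>0$, depending only on $K,d,s,B$, such that the following hold for each fixed $\eta\in(0,\eta_0]$.*

*(a) For all values of $\kappa$,*
$$\mathsf E\Big(\frac{\hat h-h_0}{h_0}\Big)^2=O(r_2^2),\qquad \mathsf E\Big(\frac{\hat h_{as}-h_{as}}{h_{as}}\Big)^2=O(r_2^2).$$

*(b) If $\kappa\le1-\epsilon$, then*
$$\mathsf E\Big(\frac{\hat h-h_0}{h_0}\Big)^2=O\Big(\min\Big\{r_0^2,\frac1{\log n}\Big\}\Big).$$

*(c) If $K$ is compact and $r_0^2\log n\to\infty$, then*
$$\mathsf E\Big(\frac{\hat h-h_0}{h_0}\Big)^2\sim\frac1{2d^2\log n}.$$

This is proved in Appendix B. For fixed $f$ and $x$ and $s=4$, part (a) gives the rate $n^{-2/(d+8)}$ of Hazelton and Cox (2016), now for the exact target as well as the asymptotic one. For compact kernels, moving into the tails produces three regimes.

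| Local sample size | $h_0$ is asymptotic to | Relative error of $\hat h$ |
|---|---|---|
| $N\gg(\log n)^{1+d/4}$ | $h_{as}$ | $O(r_2)$ |
| $(\log n)^{1+d/(2s)}\ll N\ll(\log n)^{1+d/4}$ | $\{2\log n/(vnf(x))\}^{1/d}$ | $O(r_0)$ |
| $\log n\ll N\ll(\log n)^{1+d/(2s)}$ | $\{2\log n/(vnf(x))\}^{1/d}$ | $\sim1/(d\sqrt{2\log n})$ |

### 3.2. Lower bounds

These rates cannot be improved even on a shrinking neighbourhood of a given density. Let $\mathcal F$ consist of the densities $f_1$ that satisfy (A2), with the same $x$ and $\ell$, and $|f_1-f|\le r_0f$. Define
$$\mathcal R_n=\inf_{\bar h}\sup_{f_1\in\mathcal F}\mathsf E_{f_1}\Big(\frac{\bar h}{h_0(f_1)}-1\Big)^2,$$
where the infimum is over all selectors, including those that know $f$ and $\ell$.

**Theorem 3.** *Assume (A1)–(A3), and let $f$ satisfy (A2) with $B/2$ in place of $B$.*

*(a) If $\kappa\ge1+\epsilon$, then $\mathcal R_n\asymp r_2^2$.*

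*(b) If $\kappa\le1-\epsilon$, then $\mathcal R_n\asymp\min\{r_0^2,1/\log n\}$.*

*(c) If $K$ is compact and $r_0^2\log n\to\infty$, then $\mathcal R_n\sim1/(2d^2\log n)$.*

*The selector $\hat h$ of Theorem 2 attains these orders, and the constant in (c).*

See Appendix C for the proof.

## 4. Risk of the resulting log-density estimator

An accurate bandwidth does not by itself guarantee a small risk, since an empty window incurs a squared error of about $n^2$. The truncation at $2\rho_1$ deals with this.

**Theorem 4.** *Under the conditions of Theorem 2,*
$$\mathsf E(\hat\psi_{\hat h}-\psi)^2\sim\mathsf{MSE}(h_0),\qquad \mathsf E(\hat\psi_{\hat h_{as}}-\psi)^2\sim\mathsf{AMSE}(h_{as}).$$

The proof, in Appendix D, treats the estimator as a process indexed by the bandwidth, as Krieger and Pickands (1981) did for the raw density at a fixed point. Combining Theorems 1 and 4 with (1) gives the following.

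**Corollary 1.** *Under the same conditions, if $\kappa\le1-\epsilon$ then*
$$\frac{\mathsf{MSE}(h_0)}{\mathsf E(\hat\psi_{\hat h_{as}}-\psi)^2}\sim\frac{d\kappa^{-4/d}+4\kappa}{d+4}>1 .$$

Thus $\hat h$ reproduces the performance of the best deterministic bandwidth in $(0,t_0\ell]$. Beyond the threshold $\hat h_{as}$ does better, by an unbounded factor as $\kappa\to0$. A deterministic bandwidth must make empty windows rare, whereas a random one need only expand when the window is nearly empty.

## 5. Discussion

The failure of the classical formula in the tails has a precise form for compact kernels. The floor $e^{-n}$ makes an empty window cost $n^2$, so a good deterministic window must hold at least about $2\log n$ observations. Once this requirement binds, the optimal bandwidth depends mainly on the level of $f$ and only weakly on its curvature. This explains the change from $r_2$ to $r_0$.

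Some questions remain. We take $s$ as known and exclude a vanishing Laplacian. When $\kappa\to1$, Theorem 2(a) applies, but we give no matching lower bound. The growth condition for the Gaussian kernel excludes points receding into polynomial tails. Finally, the constants in the scale step were chosen for the proofs, and we have not calibrated them for small samples.

## Appendix A. Proof of Theorem 1

In the appendices $n$ is large, and $c,C$ denote positive constants that do not depend on $n,f,x,\ell$. Put
$$t=h/\ell,\qquad y=\log h,\qquad D=d/dy,\qquad w=t^4+1/M,\qquad U=-DV .$$
Then $M=Nt^d$ and $\mathsf{AMSE}=\mu^2\theta^2t^4/4+R/M$. A subscript $*$ denotes evaluation at $h_*$. By (A2) and (A3),
$$t_*\to0,\qquad M_*\ge cN^{4/(d+4)},\qquad w_*\asymp t_*^4 .$$
Since $g\ge1/2$ on a ball whose radius depends only on $B$ and $d$, we have $N\le Cn$. It follows that $|\log f(x)|\le C\log n$.

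Let $P$ be the Taylor polynomial of $g$ at zero of degree $k$. For $i=0,1,2$, $0\le j\le2J$ and $t<1$,
$$D^i\int K(u)^j(g-P)(tu)\,du=O(t^s).\tag{A.1}$$
When $K^j$ has compact support, this follows by differentiating $g-P$. Otherwise write the integral as $\int t^{-d}K(u/t)^j(g-P)(u)\,du$, differentiate the kernel, and use $|g-P|(u)\le C\|u\|^se^{B\|u\|}$.

Odd terms of $P$ integrate to zero. Hence, with $\sigma=\min(s-2,1)$,
$$D^i\Big(a_j-\int K^j\Big)=O(t^2),\qquad D^i\big(a_1-1-\tfrac12\mu\theta t^2\big)=O(t^{2+\sigma}).\tag{A.2}$$
Let $I=\{h\le t_0\ell:M\ge M_0\}$, where $t_0$ is sufficiently small and the constant $M_0$ is sufficiently large.

**Lemma 1.** *On $I$ we have $S\asymp w$ and $D^2S\asymp w$. For compact kernels, also $-D\log U\asymp M$. The function $Q$ is strictly convex in $y$ on $I$, and its minimizer satisfies $h_Q/h_*\to1$ and $Q(h_Q)\sim\mathsf{AMSE}(h_*)$. On a neighbourhood of $y_*$ of fixed width:*

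*(i) if $\kappa\ge1+\epsilon$, then $U$ and $DU$ are $O(e^{-cM})$;*

*(ii) if $\kappa\le1-\epsilon$, then $DS\asymp w$, and $F=\log DS-\log U$ satisfies $F(h_Q)=0$ and $DF=(d+o(1))m$.*

*The same holds when $f$ is replaced by any function, not necessarily a density, satisfying (A2), (A3) and $N=O(n)$.*

**Proof.** By (2), the terms of $S$ with $j\ge3$ are $O(M^{-2})$, as are their first two derivatives. Using (A.2) and $1/n\le Ct^d/M$ for the other terms gives
$$D^i(S-\mathsf{AMSE})=O\{(t^\sigma+M^{-1})w\},\qquad i=0,1,2.\tag{A.3}$$
This proves the claims about $S$. Next, $m\asymp M$, $Dm=dm(1+O(t^2))$ and $D^2m=O(M)$. For compact kernels $U=n^2e^{-m}Dm$, so $D\log U=-Dm+O(1)$. Thus $V$ is convex and $D^2Q\ge cw$.

To locate the minimizer, note that
$$D\,\mathsf{AMSE}=\mu^2\theta^2t^4\{1-(h_{as}/h)^{d+4}\},\tag{A.4}$$
and that for compact kernels and $h\asymp h_*$,
$$m=(2+o(1))\max(\kappa,1)(h/h_*)^d\log n.\tag{A.5}$$
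Fix $\delta>0$. At $h=h_*e^\delta$, these formulae give $DS\ge c_\delta w$ and $U\le CMe^{-c_\delta M}=o(w)$, so $DQ>0$. At $h=h_*e^{-\delta}$, either $\kappa\ge1$ and $DS<0$, or $\kappa<1$ and $U\ge n^{c_\delta}$ while $DS=O(1)$. In both cases $DQ<0$. Hence $h_Q/h_*\to1$.

At $h_Q$ we have $U=DS$, so $V=O(w/M)$ and $Q(h_Q)\sim\mathsf{AMSE}(h_*)$. Claim (i) follows from (A.5). Claim (ii) follows from (A.3), (A.4) and $DF=D^2S/DS-D\log U$. Only (A.2), (A3) and $N=O(n)$ were used, together with the bounds on $\theta$. □

**Lemma 2.** *Let $I'=I$ for the Gaussian kernel, and $I'=\{h\in I:m\ge\frac32\log n\}$ for a compact kernel. On $I'$ we have $|\mathsf{MSE}-Q|\le CM^{-J}$, with $C$ independent of $M_0$. On $(0,t_0\ell]\setminus I'$ we have $\mathsf{MSE}\ge c$.*

**Proof.** Put $W=\hat f_h/f(x)=a_1(1+Z)$ and $A=n+\log f(x)$. The estimation error is $\Lambda=\log(W+e^{-A})$. For $M\ge1$ and $p\ge2$, the inequalities of Bernstein and Rosenthal give
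$$\mathbb P(|Z|>1/2)\le2e^{-cM},\qquad \mathsf E|Z|^p\le C_pM^{-p/2}.$$
Let $T(z)$ be the Taylor polynomial of $(b+\log(1+z))^2$ of degree $2J-1$. Then $\mathsf ET(Z)=S$, and $|\Lambda^2-T(Z)|\le C(Z^{2J}+e^{-A})$ when $|Z|\le1/2$. By Cauchy–Schwarz,
$$\mathsf{MSE}=S+\mathsf E[\Lambda^2;|Z|>1/2]+O(M^{-J}).$$
The positive part of $\Lambda$ is at most $W$, so it contributes $O(e^{-cM})$ to the middle term. For the negative part $\Lambda_-$, let $E$ be the event $\{\rho_1\ge h\}$ for a compact kernel, and $\{\rho_1>t_0\ell\}$ for the Gaussian kernel.

For a compact kernel, $W\ge K((X_i-x)/h)/M$ for each $i$. Summing over the observations in the window gives
$$\mathsf E[\Lambda_-^4;E^c]\le CM\int_{\|u\|<1}\log^4(K(u)/M)\,du\le CM^2 .$$
For the Gaussian kernel the same final bound holds, because $\Lambda_-\le C+\log M+\rho_1^2/(2h^2)$ and $\mathbb P(\rho_1>rh)\le e^{-cMr^d}$ for $rh\le t_0\ell$. So $E^c$ contributes $O(Me^{-cM})$ in either case.

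For the Gaussian kernel, $E$ contributes at most $A^2e^{-cN}$, which is $O(M^{-J})$ by (A3). For a compact kernel it contributes exactly $A^2(1-m/n)^n$. Since $0\le e^{-m}-(1-m/n)^n\le m^2e^{-m}/n$, on $I'$ this differs from $V$ by at most
$$Cn(\log n+m^2)e^{-m}\le Cm^2e^{-m/3}.$$
This proves the expansion.

Outside $I'$, a compact kernel has $\mathsf{MSE}\ge A^2(1-m/n)^n\ge c\sqrt n$. For the Gaussian kernel and $M<M_0$, fix $r$ with $\int_{\|u\|>r}K(u)Be^{B\|u\|}du\le1/8$. The event $\{\rho_1>rh\}$ has probability at least $c$, and the conditional mean of $W$ given this event is at most $1/4$. Hence $\mathbb P(W\le1/2)\ge c/2$, which bounds $\mathsf{MSE}$ below. □

Take $M_0$ large enough that $\mathsf{MSE}\ge Q/2$ on $I'$. We have $h_Q\in I'$ and $\mathsf{MSE}(h_Q)=O(w_*)\to0$. The continuous function $\mathsf{MSE}$ therefore attains its minimum, and every minimizer satisfies $h_0\in I'$ and $Q(h_0)\le Cw_*$.

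With $\Delta=\log(h_0/h_Q)$, Lemma 1 gives
$$Q(h_0)-Q(h_Q)\ge cw_*\min(\Delta^2,|\Delta|).$$
Thus $\Delta=O(1)$, and Lemma 2 then bounds the left side by $CM_*^{-J}$. As $w_*\ge1/M_*$ and $J-1\ge(d+4)/4$,
$$\Delta^2\le CM_*^{1-J}\le C/N .$$
The displayed claims of the theorem follow. The last claim follows from $\mathsf{MSE}\ge A^2(1-m/n)^n$ and $m(h_{as})\sim2\kappa\log n$. □

For compact kernels, Lemma 2 and (A.3) need only $N\ge1$. If $N=O(\log n)$, then $t\ge c$ on $I'$. So $\mathsf{MSE}\ge c$ throughout $(0,t_0\ell]$, as asserted after Theorem 1.

## Appendix B. Proof of Theorem 2

**Lemma 3.** *For small enough $\eta$, there is an event $\Omega$ with $\mathbb P(\Omega^c)=O(n^{-10})$ on which $c\ell\le\hat\ell\le t_0\ell$, $\hat N\asymp N$ and $2\rho_1\le\hat\ell$.*

**Proof.** For $r=t\ell$ with $t\le t_0$, (A.1) gives
$$\frac{m(2r)}{2^dm(r)}-1=\frac{3\theta t^2}{2d+4}+O(t^{2+\sigma}).$$
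The modulus of this quantity lies between $c_1t^2$ and $C_1t^2\le1/2$.

Let $r_-$ be the largest dyadic radius with $m(r_-)\le\frac12\eta^{-3}\log n$. By (A3), $r_-/\ell\to0$. Let $\Omega$ be the event that $n_{r_-}<\eta^{-3}\log n$ and that $|n_r/m(r)-1|\le\eta/8$ for all dyadic $r\in(r_-,2t_0\ell]$. There are $O(\log n)$ such radii. Chernoff's inequality gives $\mathbb P(\Omega^c)=O(n^{-c/\eta}\log n)$ with $c$ absolute, which is $O(n^{-10})$ for small $\eta$.

On $\Omega$, no $r\le r_-$ passes the test in Step 1. For dyadic $r\in(r_-,t_0\ell]$, the empirical ratio is within $\eta/2$ of $m(2r)/(2^dm(r))$. The test therefore fails when $C_1t^2\le\eta/2$. It succeeds at the dyadic radius with $t\in(t_0/2,t_0]$, provided $\eta\le c_1t_0^2/8$. This bounds $\hat\ell$, and shows that $n_{\hat\ell}$ and $n_{\hat\ell/2}$ are of order $N$. □

Call a subset of $\Omega$ *negligible* if its probability is $O(N^{-p})$ for every $p$. Both targets are at least $c\ell N^{-1/(d+4)}$, and both selectors are at most $\hat\ell\le n$. The relative errors are thus $O(n^3)$ always, and $O(N)$ on $\Omega$. Hence $\Omega^c$ and negligible events contribute $o(1/N)$ to the mean squared relative errors, and may be discarded.

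We discard $\{2\rho_1>h_{as}/2\}$, which has probability at most $\exp(-cN^{4/(d+4)})$. Step 4 then leaves every value in $[h_{as}/2,2h_*]$ unchanged.

*The pilot.* On $\Omega$, $\tau=\lambda/\ell$ belongs to a deterministic set of boundedly many numbers, all of order $N^{-1/(2s+d)}$. For each fixed $\tau$ in this set, $\hat c_\alpha/f(x)$ has mean
$$\int_{\|u\|\le1}\pi_\alpha(u)P(\tau u)\,du+O(\tau^s).$$
By Rosenthal's inequality its centred $L^p$ norm is $O((N\tau^d)^{-1/2})=O(r_0)$. Taking a maximum over the possible values of $\tau$, we obtain
$$\frac{\tilde f(x+\ell u)}{f(x)}=P(u)+\sum_{|\alpha|\le k}e_\alpha(u/\tau)^\alpha,\qquad |e_\alpha|\le\zeta r_0,\tag{B.1}$$
where $\zeta\ge1$ has bounded moments of every order.

Discard the negligible event $\{\zeta>N^{(s-k)/(4s+2d)}\}$. The coefficients of (B.1) then differ from those of $P$ by $o(1)$, uniformly. So Lemma 1 applies to $\tilde f$, with a larger $B$, and the analogue of $h_*$ is $(1+o(1))h_*$. Also,
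$$\tilde h_{as}/h_{as}=1+O(\zeta r_2),\qquad n_\lambda=n\int_{\|z-x\|\le\lambda}\tilde f(z)\,dz=(1+o(1))vN\tau^d.\tag{B.2}$$
The first relation proves the claim about $\hat h_{as}$.

*The minimization branch.* We have $h_{as}/\lambda\to0$. For a compact kernel this branch requires $n_\lambda\ge\nu$, so (B.2) gives $r_0^2\le C/\log n$. For either kernel it follows that $h_*\le(1+o(1))\lambda$.

The search interval thus contains $[h_*/2,3h_*/2]$. It lies in the range where $\tilde Q$ is convex, since $\tau\to0$ and $\log\hat N\to\infty$. Therefore $D\tilde S(\tilde h)=\tilde U(\tilde h)$, and $\Delta=\log(\tilde h/h_Q)\to0$.

At $h_Q$ we have $t\le2\tau$. Apply (A.1), (A.2) and (B.1), noting that linear terms integrate to zero and that $\tilde f(x)/f(x)=1+e_0$. This gives
$$\tilde M/M=1+O(\zeta r_0),\qquad D^i(\tilde a_j-a_j)=O(\zeta r_2t^2),\quad i=0,1 .$$
Since $r_2t^2\le Cr_0$, it follows that at $h_Q$
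$$|D\tilde S-DS|\le C\zeta r_2w_*,\qquad |\log\tilde U-\log U|\le C\zeta r_0M_*,\tag{B.3}$$
where the second bound concerns compact kernels only.

Suppose $\Delta\ge C_2\zeta r_0$ for a sufficiently large constant $C_2$. By (B.3) and $-D\log\tilde U\asymp M_*$, we have $\tilde U(\tilde h)\le U(h_Q)$. For the Gaussian kernel this is trivial, as both sides vanish. Hence
$$D\tilde S(h_Q)+cw_*\Delta\le D\tilde S(\tilde h)=\tilde U(\tilde h)\le U(h_Q)=DS(h_Q),$$
and (B.3) gives $\Delta\le C\zeta r_2$. If $\Delta\le-C_2\zeta r_0$, the inequalities reverse. In all cases $|\Delta|\le C\zeta r_2$.

If $\kappa\le1-\epsilon$, use Lemma 1(ii) instead. By (B.3), $|\tilde F(h_Q)|\le C\zeta(r_2+r_0M_*)$, while $\tilde F(\tilde h)=0$ and $D\tilde F\asymp M_*$. Since $M_*\ge cN^{4/(d+4)}\ge cr_2/r_0$,
$$|\Delta|\le C\zeta(r_2/M_*+r_0)\le C\zeta r_0 .$$
By Theorem 1, this branch contributes $O(r_2^2)$ to the mean squared relative error, and $O(r_0^2)$ when $\kappa\le1-\epsilon$.

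*The nearest neighbour branch.* By (B.2), this branch can occur only under the deterministic condition $N^{2s/(2s+d)}\le C\log n$, that is, $1/\log n\le Cr_0^2$. Then $\kappa\to0$ and $\log N=O(\log\nu)$. Taking logarithms in $U(h_Q)=DS(h_Q)\asymp w_*$ gives
$$m(h_Q)=\nu+O(\log\nu).$$

The variable $m(\rho_\nu)/n$ has the $\mathrm{Beta}(\nu,n+1-\nu)$ distribution. So $\xi=m(\rho_\nu)/\nu-1$ satisfies $\mathsf E\xi^2\sim1/\nu$ and $\mathsf E|\xi|^p=O(\nu^{-p/2})$. Since $N$ is bounded by a power of $\nu$, we may discard $\{|\xi|>\nu^{-1/4}\}$. Using $D\log m=d+o(1)$, Theorem 1 and (A3), we find
$$\rho_\nu/h_0-1=(1+o(1))\,\xi/d+o(\nu^{-1/2}).\tag{B.4}$$
This branch therefore contributes $O(1/\log n)$.

Combining each bound with the condition under which its branch can occur proves (a) and (b). In case (c) only the nearest neighbour branch occurs. The discarded events contribute $o(1/\nu)$ to $\mathsf E\xi^2$, by the fourth moment bound, so (B.4) gives the constant. □

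The argument also shows that, for each fixed $\delta>0$,
$$\Omega\cap\{|\log(\hat h/h_*)|>\delta\}\quad\text{and}\quad\Omega\cap\{|\log(\hat h_{as}/h_{as})|>\delta\}\quad\text{are negligible.}\tag{B.5}$$

## Appendix C. Proof of Theorem 3

For $f_1\in\mathcal F$, the difference $g_1-g$ is $O(r_0)$ on the unit ball and has bounded $s$-Hölder norm. By interpolation $\theta_1-\theta\to0$. Also $N_1/N\to1$, so $\kappa$ changes by a factor $1+o(1)$. The upper bounds therefore follow from Theorem 2.

For the lower bounds, take $\tau\to0$ and define
$$f_\gamma(x+\ell u)=f(x+\ell u)\{1+\gamma\phi(u/\tau)\},\qquad \phi=\phi_1-\beta\phi_2 .$$
Here $\phi_1,\phi_2$ are fixed, non-zero, non-negative smooth functions with disjoint compact supports. The constant $\beta$ is chosen to make $\int f_\gamma=1$, so $\beta\to\int\phi_1/\int\phi_2$. The perturbation of $g$ has $s$-Hölder norm $O(|\gamma|\tau^{-s})$. Hence $f_\gamma\in\mathcal F$ whenever $|\gamma|\le\delta\min(\tau^s,r_0)$, for a small constant $\delta$.

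The Kullback–Leibler divergence between the two sample distributions is at most $CN\tau^d\gamma^2$. We use the inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). If $N\tau^d\gamma^2$ is bounded and the two values of $\log h_0$ differ by at least $\varrho\le1$, it gives $\mathcal R_n\ge c\varrho^2$. The separations below are of larger order than $N^{-1/2}$, so by Theorem 1 we may work with $h_Q$.

*(a)* Take $\tau=N^{-1/(2s+d)}$, $\gamma=\delta r_0$, and $\phi_1(u)=\|u\|^2$ for $\|u\|\le2$. Then $M$ is unchanged. For $h\asymp h_{as}$ we have $t/\tau\to0$, and differentiating as in (A.1) gives
$$D^i(a_{j,\gamma}-a_j)=2^i\delta r_2t^2\Big\{\int K(u)^j\|u\|^2du+o(1)\Big\},\qquad i=0,1 .$$
Thus $D(b^2)$ changes by $(4d\mu^2\theta\delta+o(1))r_2t^4$. The other terms of $DS$ change by $O(r_2t^2/M)=o(r_2t^4)$.

By Lemma 1(i), $|DQ_\gamma(h_Q)|\ge cr_2w_*$, and $D^2Q_\gamma\le Cw_*$ between the two minimizers. Their logarithms therefore differ by at least $cr_2$.

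*(b)* Take $\tau=\max(N^{-1/(2s+d)},t_*)$, $\gamma=\delta(N\tau^d)^{-1/2}$, and $\phi_1=1$ for $\|u\|\le2$. Then $\gamma^2\asymp\min(r_0^2,1/\log n)$. Near $h_*$ the $a_j$ are unchanged, while $M$ is multiplied by $1+\gamma$. Hence $F_\gamma-F=\gamma m+O(|\gamma|)$, and Lemma 1(ii) yields
$$\log\{h_Q(f_\gamma)/h_Q(f)\}=-(1+o(1))\gamma/d.\tag{C.1}$$
This is the required separation.

*(c)* Here $\kappa\to0$. Fix $\delta'>0$ and $G>0$, and take $\tau=t_*$, so that $vN\tau^d=2\log n$. Choose $\phi_1$ equal to one on a neighbourhood of the closed unit ball and close in $L^2$ to its indicator. Choose $\phi_2$ so widely spread that $\lim\int\phi^2\le(1+\delta')v$.

The hypothesis gives $\nu^{-1/2}=o(r_0)$ and $r_0\le\tau^s$. So $f_\gamma\in\mathcal F$ for $|\gamma|\le G\nu^{-1/2}$. The argument for (C.1) applies, and uniformly over this range
$$h_0(f_\gamma)/h_0(f)=1-\gamma/d+o(\nu^{-1/2}).$$
The Fisher information for $\gamma$ in the sample is
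$$N\tau^d\int\frac{g(\tau u)\phi(u)^2}{1+\gamma\phi(u)}\,du\le(1+\delta'+o(1))\nu .$$

The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior information (Gill and Levit, 1995). The squared cosine prior on $|\gamma|\le G\nu^{-1/2}$ has information $\pi^2\nu/G^2$. Applying the inequality to the estimator $d(1-\bar h/h_0(f))$ of $\gamma$ gives
$$\liminf d^2\nu\,\mathcal R_n\ge(1+\delta'+\pi^2/G^2)^{-1}.$$
Let $\delta'\to0$ and $G\to\infty$. □

## Appendix D. Proof of Theorem 4

Let $(\bar h,h^\circ)$ be either $(\hat h,h_*)$ or $(\hat h_{as},h_{as})$. A superscript $\circ$ denotes evaluation at $h^\circ$. Put $\Lambda=\hat\psi_{\bar h}-\psi$. By Theorem 1, it suffices to show that $\mathsf E\Lambda^2\sim\mathsf{AMSE}(h^\circ)$. Note that $\mathsf{AMSE}(h^\circ)\asymp w^\circ\ge1/N$.

We first bound the exceptional contributions. Since $\mathbb P(\rho_1\le t\ell)\le CNt^d$ for $t\le1$, the variable $\log_+(\ell/\rho_1)$ has $L^4$ norm $O(\log N)$. Always $\bar h\ge\min(\rho_1,n)$, so
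$$-n\le\hat\psi_{\bar h}\le C+d\log_+(1/\rho_1).$$
Thus $\|\Lambda\|_4=O(n)$, and $\Omega^c$ contributes $O(n^{-3})$ to $\mathsf E\Lambda^2$.

On $\Omega$ we have $2\rho_1\le\bar h\le\ell$. With $\bar K(u)=\sup_{\|u'\|\ge\|u\|}K(u')$, this gives
$$\frac cN\le W(\bar h)\le\Big(\frac\ell{\rho_1}\Big)^d\,\Xi,\qquad \Xi=\frac1N\sum_i\bar K\Big(\frac{X_i-x}\ell\Big),\qquad \mathsf E\,\Xi\le C .$$
Hence $\|\Lambda\mathbf 1_\Omega\|_4=O(\log N)$, and negligible events contribute $o(1/N)$.

Now fix $\delta\in(0,1)$ and let $\Gamma=\sup_{|y-y^\circ|\le\delta}|W-W^\circ|$. As $K$ is Lipschitz, $\Gamma\le\int_{|y-y^\circ|\le\delta}|DW|\,dy$, where almost everywhere
$$DW=\frac1M\sum_iL\Big(\frac{X_i-x}h\Big),\qquad L(u)=-dK(u)-u\cdot\nabla K(u).$$
Both $DW$ and $W-1$ have mean $O(t^2)$ and centred $L^p$ norm $O(M^{-1/2})$. Therefore
$$\|\Gamma\|_p\le C_p\delta\sqrt{w^\circ},\qquad \|W^\circ-1\|_p\le C_p\sqrt{w^\circ}.$$
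The means tend to zero and $M^\circ\ge cN^{4/(d+4)}$, so $\Omega\cap\{\Gamma+|W^\circ-1|>1/2\}$ is negligible. By (B.5), on $\Omega$ outside a negligible event,
$$\Lambda=W^\circ-1+O\{\Gamma+(W^\circ-1)^2+e^{-A}\}.$$
Finally, at $h^\circ$,
$$\mathsf E(W-1)^2=(a_1-1)^2+a_2/M-a_1^2/n\sim\mathsf{AMSE}(h^\circ).$$
The fourth moment bound shows that removing an event of probability $o(1)$ changes this by $o(w^\circ)$. Thus $\mathsf E\Lambda^2=\{1+O(\delta)+o(1)\}\mathsf{AMSE}(h^\circ)$. Letting $\delta\to0$ completes the proof. □
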